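\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ap}{\rightsquigarrow}

\title{Rare or Absent: A Correction and a Short Proof of the Convergence
Theorem for Functional Lifted Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a functional lifted Bayesian network, the probability of an atom is a
continuous function of the relative frequencies of first-order formulas. The main
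theorem of Weitk\"amper (2024) states that such a network is asymptotically
equivalent to a quantifier-free one if its functions take the values 0 and 1 only
at corners of the unit cube. We show that this is false as printed, and give a
short proof of a corrected statement, in which the limit network may use equality.
If frequencies are counted over tuples of distinct new elements, the original
hypothesis suffices. If they are counted over all tuples, as in the original, a
regularity condition is added. It holds for instance for logistic and probit
models, and it is necessary for the stronger assertion on which the original
induction rests. One argument covers both cases. It is an induction on a single
closure property, and the only result it imports is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

A health authority may report that ``a negligible share of the town is infected'',
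or that ``nobody in the town is infected''. A model that responds continuously to
the share of infected people treats these reports alike. A model that asks whether
there is an infected person does not.

The functional lifted Bayesian networks (FLBN) of \citet{W24} allow both kinds of
dependency. The probability of an atom $R(\vec a)$ is obtained by applying a
continuous function $f_R:[0,1]^{n_R}\to[0,1]$ to the relative frequencies of some
first-order formulas, and these formulas may contain quantifiers. The main theorem
about them \citep[Theorem~4]{W24} asserts that if
\begin{equation}\tag{H}
  f_R^{-1}\{0,1\}\subseteq\{0,1\}^{n_R}\quad\text{for every relation symbol }R,
\end{equation}
then the network is asymptotically equivalent to a quantifier-free one.
Quantifier-free networks are projective, which is what makes the theorem useful for
learning across domain sizes \citep{JS18}.

\subsection{Rare vs Absent Configurations}

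The theorem cannot be proved exactly as printed, because it is false. Its author
observed that the formula $x=y$, of frequency $1/n$, can destroy convergence, and
excluded equality from the language. However, if $E$ is a random binary relation,
then $\forall z\,(E(x,z)\leftrightarrow E(y,z))$ defines equality with probability
tending to 1. This yields an equality-free network with three nodes that satisfies
(H) and has no limit (Example~\ref{ex:false}). It also shows that the limit network
must be allowed to mention equality (Example~\ref{ex:equality}).

We therefore allow equality throughout, and prove the theorem in two forms
(Theorem~\ref{thm:main}). In the first, frequencies are counted over tuples of
distinct elements outside $\vec a$. This changes each frequency by $O(1/n)$, and the
conclusion then holds for \emph{every} network satisfying (H), with arbitrary sorts,
arities and formulas. In the second, we keep the original semantics and assume a
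regularity condition. Subsection~\ref{sec:regular} verifies this condition for
natural classes of networks, and shows that it is necessary and sufficient for the
stronger assertion that the original proof sets out to establish.

\subsection{Averaging in Place of Extension Axioms}

The original argument is a simultaneous induction on convergence and on the
validity of extension axioms. It also uses quantifier elimination for those axioms,
a representation by independent auxiliary relations and a strong law of large
numbers for diagrams. Our proof needs none of these. We approximate quantities by
functions of the quantifier-free type of their arguments, and require the
approximation to be exact wherever it is zero. We then show, one relation symbol at
a time, that such approximations survive averaging over a variable. This one
property handles frequencies, which are iterated averages. It also handles
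quantifiers, since a witness exists precisely when a certain non-negative quantity
is not zero.

\subsection{Related Work}

Almost sure quantifier elimination goes back to the zero-one law of \citet{GKLT69}
and \citet{F76}, and was extended to probability quantifiers by \citet{KL09}.
\citet{J98} proves convergence for relational Bayesian networks with exponentially
convergent combination functions, a class that excludes the mean. \citet{K20} and
\citet{KW23} treat networks whose probabilities depend on frequencies through
thresholds.

The closest result is Theorem~5.11 of \citet{KW24}. It allows continuous
dependencies on averages, but no quantifiers. \citet{K24} develops this approach
over base structures of bounded degree, by an induction on two conditions,
convergence and balance. \citet{ABL25} give a direct argument that eliminates both
averages and suprema over dense random graphs, where the edges are independent.

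From this literature we take the general plan of inducting along the network,
splitting an average according to types, and applying a concentration inequality
with a union bound. Restricting aggregation by inequalities between the variables
is also standard \citep{J97,KW23}, as is the use of indiscernibility as a substitute
for equality \citep[see][]{BCN22}. Our contributions are the counterexamples, the
corrected statement and the reduction of its proof to one closure property.

\section{Functional Lifted Bayesian Networks}

\paragraph{Notation}
Let $\sigma$ be a finite relational signature, possibly with several sorts. Tuples
always respect sorts. Formulas are first-order and may contain equality, and we
identify a formula with its truth value in $\{0,1\}$. For $\tau\subseteq\sigma$, a
\emph{$\tau$-type} in $\vec x$ is a satisfiable conjunction of literals that decides
every $\tau$-atom and every equation in the variables $\vec x$. Up to equivalence
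there are finitely many, and each tuple satisfies exactly one.

A tuple $\vec b$ is \emph{fresh} for $\vec a$ if its entries are distinct and do not
occur in $\vec a$. We write $\|\chi(\vec a,\vec y)\|_{\vec y}$ for the proportion of
all tuples $\vec b$ that satisfy $\chi(\vec a,\vec b)$, and
$\|\chi(\vec a,\vec y)\|^\circ_{\vec y}$ for the proportion among those fresh for
$\vec a$. If $\vec y$ is empty, both are the truth value of $\chi(\vec a)$.

\begin{definition}[\citealp{W24}]
An \emph{FLBN} $\G$ is a directed acyclic graph on $\sigma$ in which each node $R$
carries formulas $\chi_{R,1}(\vec x,\vec y),\dots,\chi_{R,n_R}(\vec x,\vec y)$ in the
signature of its parents and a continuous function $f_R:[0,1]^{n_R}\to[0,1]$. Here
$\vec x$ lists the arguments of $R$, and we call $\vec y$ the \emph{aggregated}
variables. The network is \emph{quantifier-free} if it has neither quantifiers nor
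aggregated variables.
\end{definition}

List $\sigma$ as $R_1,\dots,R_m$ with parents before children, and let
$\sigma_j=\{R_1,\dots,R_j\}$. On a finite domain, the relations are sampled in this
order. Given the $\sigma_{j-1}$-reduct, the ground atoms of $R=R_j$ are independent,
and $R(\vec a)$ holds with a probability $p_R(\vec a)$. In the \emph{standard
semantics} of \citet{W24},
\[
  p_R(\vec a)=f_R\bigl((\|\chi_{R,i}(\vec a,\vec y)\|_{\vec y})_{i\le n_R}\bigr).
\]
In the \emph{fresh semantics}, $p_R(\vec a)$ is instead equal to
\[
  p^\circ_R(\vec a):=f_R\bigl((\|\chi_{R,i}(\vec a,\vec y)\|^\circ_{\vec y})_{i\le n_R}\bigr).
\]
The two agree for quantifier-free networks. If $\lambda$ is the literal $R(\vec z)$ or
$\neg R(\vec z)$, then $p_\lambda$ denotes $p_R(\vec z)$ or $1-p_R(\vec z)$
respectively, and likewise for $p^\circ_\lambda$.

\section{Asymptotic Analysis}

We consider sequences of domains $D_n$ whose sorts are disjoint copies of initial
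segments of $\mathbb N$, of sizes between $cn$ and $Cn$ for some constants $c,C>0$.
This includes the sequences of \citet{W24}, whose sizes are proportional to $n$. We
always take $n$ large enough for the fresh tuples in question to exist, and write
$\PP_n$ for the distribution on $D_n$. A statement holds \emph{almost everywhere}
(a.e.) if its probability tends to 1 along every such sequence.

The proportion of tuples that are not fresh is $O(1/n)$, and each $f_R$ is uniformly
continuous. So in either semantics
\begin{equation}\label{eq:close}
  p_\lambda-p^\circ_\lambda\longrightarrow 0
  \quad\text{uniformly over all structures on $D_n$ and all tuples.}
\end{equation}

Two networks are \emph{asymptotically equivalent} if, for every finite structure
$\mathfrak Y$ on a fixed set of elements, the probability that this set induces
$\mathfrak Y$ has the same limit under both networks and along all such sequences.
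We call this the \emph{limit probability} of $\mathfrak Y$.

\begin{definition}
A symbol $R$ is \emph{regular} if a.e.\ no ground $R$-literal $\lambda$ with
$p^\circ_\lambda=0$ is true. A network is regular if all its symbols are.
\end{definition}

Under the fresh semantics every network is regular, since a literal of conditional
probability 0 is never sampled.

\begin{theorem}\label{thm:main}
Let $\G$ be an FLBN satisfying \textup{(H)}.
\begin{enumerate}
\item Under the fresh semantics, $\G$ is asymptotically equivalent to a
quantifier-free network.
\item Under the standard semantics, the same holds if $\G$ is regular.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix a network satisfying (H) and one of the two semantics. We use one external
result.

\begin{fact}[\citealp{H63}]
The average of $N$ independent random variables with values in $[0,1]$ differs from
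its expectation by more than $\varepsilon$ with probability at most
$2\exp(-2\varepsilon^2N)$.
\end{fact}

A \emph{statistic} $V(\vec x)$ is a bounded non-negative function of a finite
$\sigma$-structure and a tuple in it. For a statistic $V(\vec x,y)$, let
$\av_yV(\vec a)$ be the average of $V(\vec a,b)$ over all $b$ fresh for $\vec a$.

\begin{definition}\label{def:local}
For statistics $V$ and $W$, write $V\ap W$ if for every $\varepsilon>0$ it holds a.e.\
that for all $\vec a$,
\[
  |V(\vec a)-W(\vec a)|\le\varepsilon
  \qquad\text{and}\qquad
  W(\vec a)=0\ \Rightarrow\ V(\vec a)=0 .
\]
Call $V$ \emph{$\tau$-local} if $V\ap v$ for a statistic $v$ whose value depends only
on the $\tau$-type of the tuple.
\end{definition}

The relation $\ap$ is transitive. It respects sums, products and $\av_y$, because
statistics are bounded and a sum of non-negative terms vanishes only if every term
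does. Hence the $\tau$-local statistics are closed under sums and products. They
include the non-negative constants and the quantifier-free $\tau$-formulas, and they
remain local when variables are substituted or dummy variables are added. The
property we prove by induction on $j$ is
\begin{equation}\tag{$\mathrm A_j$}
  \text{if $V(\vec x,y)$ is $\sigma_j$-local, then so is $\av_yV$.}
\end{equation}
Property $(\mathrm A_0)$ holds because for fresh $b$, the equations satisfied by
$(\vec a,b)$ are determined by those satisfied by $\vec a$.

\begin{lemma}\label{lem:formulas}
Assume $(\mathrm A_j)$. Then $\|\chi\|^\circ_{\vec y}$ is $\sigma_j$-local for every
$\sigma_j$-formula $\chi(\vec x,\vec y)$.
\end{lemma}

\begin{proof}
Let $\varphi(\vec x,y)$ be a quantifier-free $\sigma_j$-formula. Then
$\exists y\,\varphi$ holds exactly where
\[
  V=\av_y\varphi+\sum_i\varphi(\vec x,x_i)
\]
is positive, the sum being over the $x_i$ of the same sort as $y$. By
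$(\mathrm A_j)$ we have $V\ap v$ for a function $v$ of $\sigma_j$-types. Taking
$\varepsilon$ smaller than every positive value of $v$, we see that a.e.\ $V$ and $v$
have the same zeros. So $\exists y\,\varphi$ is a.e.\ equivalent, at all tuples, to a
disjunction of types. Removing quantifiers in this way from the inside outwards
shows that $\chi$ is $\sigma_j$-local. By $(\mathrm A_j)$, so is
$\|\chi\|^\circ_{y_1,\dots,y_k}=\av_{y_1}\cdots\av_{y_k}\chi$.
\end{proof}

\begin{lemma}\label{lem:node}
Assume $(\mathrm A_{j-1})$ and let $R=R_j$. Then there is a $[0,1]$-valued function
$q_R$ of $\sigma_{j-1}$-types such that $p^\circ_R\ap q_R$ and
$1-p^\circ_R\ap 1-q_R$.
\end{lemma}

\begin{proof}
Let $F_i=\|\chi_{R,i}\|^\circ_{\vec y}$. Lemma~\ref{lem:formulas}, applied to
$\chi_{R,i}$ and its negation, gives functions $v_i,v_i'$ of $\sigma_{j-1}$-types with
$F_i\ap v_i$ and $1-F_i\ap v_i'$. A type at which $v_i+v_i'\ne1$ is a.e.\ not
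realised, so by changing the values at such types we may assume $v_i'=1-v_i$. Put
$q_R=f_R(v_1,\dots,v_{n_R})$. The first condition of Definition~\ref{def:local}
follows from the uniform continuity of $f_R$. For the second, the following holds
a.e.\ for all $\vec a$. If $q_R(\vec a)\in\{0,1\}$, then every $v_i(\vec a)$ is 0 or 1
by (H). Hence $F_i(\vec a)=v_i(\vec a)$ for all $i$, and
$p^\circ_R(\vec a)=q_R(\vec a)$.
\end{proof}

\begin{lemma}\label{lem:step}
If $(\mathrm A_{j-1})$ holds and $R_j$ is regular, then $(\mathrm A_j)$ holds.
\end{lemma}

\begin{proof}
Averaging respects $\ap$, and a non-negative function of types is a non-negative
linear combination of types. It therefore suffices to show that $\av_yt$ is
$\sigma_j$-local for each $\sigma_j$-type $t(\vec x,y)$. If $t$ implies some $y=x_i$,
then $\av_yt=0$. Otherwise write
\[
  t=s\cdot t^-\cdot\lambda_1\cdots\lambda_k .
\]
Here $s(\vec x)$ is the conjunction of the $R_j$-literals of $t$ without $y$, $t^-$ is
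the $\sigma_{j-1}$-type implied by $t$, and $\lambda_1,\dots,\lambda_k$ are the
$R_j$-literals containing $y$. Literals that coincide under the equations of $t$ are
listed once. Put
\[
  u=t^-\cdot\lambda_1\cdots\lambda_k,
  \qquad
  W=t^-\cdot p^\circ_{\lambda_1}\cdots p^\circ_{\lambda_k}.
\]
By Lemma~\ref{lem:node}, $W$ is $\sigma_{j-1}$-local, and by $(\mathrm A_{j-1})$ so is
$\av_yW$. As $\av_yt=s\cdot\av_yu$, it remains to show that $\av_yu\ap\av_yW$.

By regularity, a.e.\ $u$ vanishes wherever $W$ does, and this passes to the averages.
Now fix $\vec a$ and condition on the $\sigma_{j-1}$-reduct. For different fresh $b$,
the variables $u(\vec a,b)$ depend on disjoint sets of ground $R_j$-atoms, so they are
independent. The expectation of $u(\vec a,b)$ is the value of
$t^-\cdot p_{\lambda_1}\cdots p_{\lambda_k}$ at $(\vec a,b)$. For large $n$ this is
within $\varepsilon$ of $W(\vec a,b)$, by \eqref{eq:close}. Hoeffding's inequality
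gives
\[
  \PP_n\bigl(|\av_yu(\vec a)-\av_yW(\vec a)|>2\varepsilon\bigr)
  \le 2\exp\bigl(-2\varepsilon^2(cn-|\vec a|)\bigr).
\]
A union bound over the polynomially many $\vec a$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In both parts $\G$ is regular. So Lemma~\ref{lem:step} gives every $(\mathrm A_j)$,
and Lemma~\ref{lem:node} gives every $q_R$. Let $\G'$ be the network in which $R_j$
has the parents $\sigma_{j-1}$, the $\sigma_{j-1}$-types $t_1,\dots,t_r$ in $\vec x$ as
its formulas, and the function
$\vec z\mapsto\min\{1,\sum_iq_{R_j}(t_i)z_i\}$. It is quantifier-free, and it samples
$R(\vec a)$ with probability $q_R(\vec a)$. Define $q_\lambda$ in analogy to
$p_\lambda$.

Fix a tuple $\vec a$ of distinct elements and a $\sigma_j$-type
$t=t^-\cdot\lambda_1\cdots\lambda_k$ of such a tuple, where the $\lambda_l$ are now
all its $R_j$-literals. By \eqref{eq:close} and Lemma~\ref{lem:node},
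\begin{equation}\label{eq:limit}
  \PP_n(t(\vec a))
  =\mathbb E_n\Bigl[t^-(\vec a)\prod_l p_{\lambda_l}(\vec a)\Bigr]
  =\PP_n(t^-(\vec a))\prod_l q_{\lambda_l}(t^-)+o(1).
\end{equation}
The probabilities under $\G'$ satisfy the same recursion with no error term, and
both recursions start from 1 at $j=0$. So the probability of $t(\vec a)$ under $\G'$
is independent of $n$ and equals $\lim_n\PP_n(t(\vec a))$. The case $j=m$ is the
theorem.
\end{proof}

The limit probabilities come from a measure on countably infinite structures, as
\citet{W24} requires. Indeed $\G'$ can be sampled directly on infinite sorts, since
each of its atoms depends on finitely many earlier ones.

\subsection{Regularity under the Standard Semantics}\label{sec:regular}

From here on we use the standard semantics. Regularity can often be read off the
network, one node at a time.

\begin{corollary}\label{cor:classes}
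Let $\G$ satisfy \textup{(H)}, and suppose that each node $R$ has one of the following
properties:
\begin{enumerate}
\item $f_R$ takes its values in $(0,1)$;
\item $R$ has no aggregated variables;
\item the formulas of $R$ are equality-free and its parents have arity at most 1.
\end{enumerate}
Then $\G$ is regular, and hence asymptotically equivalent to a quantifier-free
network.
\end{corollary}

\begin{proof}
Let $R=R_j$ and assume that the earlier symbols are regular. It suffices to show that
a.e.\ $p^\circ_\lambda=0$ implies $p_\lambda=0$ for all ground $R$-literals $\lambda$.
In the first case $p^\circ_\lambda$ is never 0, and in the second
$p_\lambda=p^\circ_\lambda$.

In the third case, apply $(\mathrm A_{j-1})$ with empty $\vec x$ to the
$\sigma_{j-1}$-types in one variable. It shows that a.e.\ each of them is realised
either not at all or by linearly many elements. Given $\vec a$, we can then replace
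any $\vec b$ by a fresh tuple whose entries have the same types. This does not affect
equality-free formulas in symbols of arity at most 1. So a fresh frequency that is 0
or 1 equals the standard frequency, and the claim follows from (H).
\end{proof}

The first case covers logistic and probit regression on arbitrary formulas, and the
second covers deterministic first-order definitions. By the third, the original
theorem is true exactly as printed when all symbols have arity at most 1, since
$\G'$ then has no use for equality.

\begin{remark}
If no $\chi_{R,i}$ contains a quantifier, neither (H) nor regularity is needed.
Delete the condition on zeros from Definition~\ref{def:local}. In
Subsection~\ref{sec:proof}, that condition serves only to remove quantifiers, and (H)
and regularity serve only to maintain it. For one sort, this case falls within the
setting of \citet{KW24}.
\end{remark}

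The original induction asserts more than convergence. It also claims that the
deterministic rules of the limit network are a.e.\ obeyed without exception, so that
configurations of limit probability 0 are absent. The networks for which this is
true are exactly the regular ones.

\begin{proposition}\label{prop:sharp}
Let $\G$ satisfy \textup{(H)}. Then $\G$ is regular if and only if all limit
probabilities exist and every finite structure of limit probability 0 a.e.\ has no
isomorphic copy in the sampled structure.
\end{proposition}

\begin{proof}
Let $\G$ be regular. By \eqref{eq:limit}, the limit probability of $\mathfrak Y$ is
the product of the $q_\lambda$ over its true literals. Suppose that one factor is 0.
By Lemma~\ref{lem:node}, a.e.\ any copy of $\mathfrak Y$ contains a true literal with
$p^\circ_\lambda=0$, which regularity excludes.

For the converse, assume inductively that $R_1,\dots,R_{j-1}$ are regular. This
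suffices for Lemma~\ref{lem:node} and \eqref{eq:limit} at $R_j$. As $q_{R_j}$ has
finitely many values, a.e.\ every ground $R_j$-literal with $p^\circ_\lambda=0$ has
$q_\lambda=0$. If such a literal is true, then by \eqref{eq:limit} its entries induce
a structure of limit probability 0. Up to isomorphism there are finitely many such
structures, and a.e.\ none of them occurs. So $R_j$ is regular.
\end{proof}

\subsection{Examples}

We now show that the printed statement needs both of our amendments. The two
networks below are single-sorted, equality-free and satisfy (H). Each has a binary
root $E$ of probability $1/2$ and uses the formula
\[
  \eta(x,y):=\forall z\,\bigl(E(x,z)\leftrightarrow E(y,z)\bigr).
\]
On $n$ elements, two given distinct elements satisfy $\eta$ with probability
$2^{-n}$. So $\eta$ coincides with equality with probability at least
$1-n^22^{-n}$.

\begin{example}\label{ex:false}
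Consider the graph $E\to U\to S$, with $U$ and $S$ unary. Give $U(x)$ the formula
$\eta(x,y)$, aggregated over $y$. Give $S(x)$ the formula $\exists z\,U(z)$ and the
identity function. Whenever $\eta$ is equality, the atoms $U(a)$ are sampled
independently with probability $f_U(1/n)$. Therefore
\[
  \PP_n(S(1))=1-\bigl(1-f_U(1/n)\bigr)^n+o(1),
  \qquad
  \PP_n\bigl(S(1)\leftrightarrow S(2)\bigr)=1 .
\]
If $f_U$ is the identity, then $\PP_n(S(1))\to1-1/e$. No quantifier-free network over
this signature has that limit, with or without equality, because in such a network
$S(1)$ and $S(2)$ are independent.

The limit can also fail to exist. Let $f_U(0)=0$, let $f_U(1/k)$ be $k^{-2}$ for odd
$k$ and $k^{-1/2}$ for even $k$, and interpolate linearly. This function is continuous
and maps $(0,1)$ into $(0,1)$, so (H) holds. But $\PP_n(S(1))$ tends to 0 along the
odd numbers and to 1 along the even numbers.
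\end{example}

This locates the gap in the original proof. After eliminating quantifiers, it infers
that a frequency with limit 0 is a.e.\ equal to 0. Eliminating the quantifier from
$\eta$ produces $x=y$, for which the inference fails. The fresh frequency of $x=y$,
on the other hand, is exactly 0.

\begin{example}\label{ex:equality}
Consider $E\to T$, where $T(x,y)$ has the formula $\eta(x,y)$, no aggregated
variables and the identity function. The two semantics agree on this network, and
$T(1,1)\wedge\neg T(1,2)$ has limit probability 1.

Now take any quantifier-free network without equality, and a structure on $\{1\}$ to
which it gives positive probability. Extend this structure to $\{1,2\}$ by giving each
atom the truth value it has when 2 is replaced by 1. Every factor in the probability
of the extension already occurs in the probability of the original structure. So the
extension has positive probability, and it satisfies
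$T(1,1)\leftrightarrow T(1,2)$. This probability does not depend on the size of the
domain, so the two networks are not asymptotically equivalent.
\end{example}

\section{Further Work}

Proposition~\ref{prop:sharp} does not say that every irregular network diverges. If
we delete $S$ from Example~\ref{ex:false}, the network is still irregular, but it has
a quantifier-free limit in which $U$ is empty. Whether an irregular network converges
can depend on the rate at which its functions approach 0 and 1, and on what later
nodes ask about the rare atoms. We leave the classification of these cases open.

\section{Conclusion}

The convergence theorem for FLBN fails as printed, because leaving out the equality
symbol does not prevent a network from defining equality. Once the limit network may
use equality, the theorem holds under its original hypothesis for the fresh
semantics, and for all regular networks under the standard semantics. Both statements
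follow from the closure of local statistics under averaging over one variable.

\end{document}
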